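\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\range}{\operatorname{range}}

\title{Train-Test Coupling from the Product Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The train-test coupling theorem of Litman and Guo states that, for gradient flow on a positive definite quadratic loss, the test transfer operator factors through the training transfer operator, however far the tangent kernel moves. We give a simpler, self-contained proof. One application of the product rule shows that the dissipation rate is the derivative of a quantity that vanishes whenever the training displacement does. The formulas for the predictor and the remainder then follow by substitution. The argument never inverts the loss Hessian, so it proves the full theorem for every symmetric constant Hessian, including singular and indefinite ones.
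\end{abstract}

\section{Introduction}

A network that learns features changes its tangent kernel as it trains, and its test predictions need no longer follow kernel regression. Litman and Guo \cite{LG} showed that an exact linear relation between training and test motion survives when the loss is quadratic. Their train-test coupling theorem \cite[Theorem~5.1]{LG} is the central result behind their treatment of feature learning, and it is the theorem we reprove.

The point to be settled is cancellation. A training displacement is an integral of velocities whose directions rotate. If nonzero velocities could integrate to zero, the training outputs would return to their starting point while the test outputs might not. This must be excluded for every direction propagated along the run, including directions other than the actual loss gradient.

We exclude it by using the displacement itself as a multiplier. Let $q$ be a propagated direction, $x$ the displacement it has accumulated, and $B$ the loss Hessian. Then
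\[
\langle x,\;q+\tfrac12Bx\rangle
\]
grows at the rate of the squared parameter speed, and it is zero whenever $x$ is zero. So if $x$ returns to zero, nothing has moved. Section~\ref{sec:dynamics} defines the operators, and Section~\ref{sec:coupling} contains the whole proof.

\section{Related Work}

\paragraph{Evolving tangent kernels.}
The output-space description of training comes from the neural tangent kernel literature \cite{JGH}. For a kernel that changes in time, Domingos \cite{Dom} expresses predictions as integrals along the training path, and Atanasov, Bordelon and Pehlevan \cite{ABP} express them through the transition matrix of the residual.

\paragraph{The reservoir and train-test coupling.}
The operators used below and the theorem for $B\succ0$ are due to Litman and Guo \cite{LG}. Theirs is the only earlier proof we know of, and we compare with it after giving ours. We keep one of their observations, namely that zero dissipation forces zero parameter velocity and hence zero test motion \cite[Proposition~3.2]{LG}; it is reproved in place. Amir \cite{Amir} extends that proposition to general evaluation laws and interprets the dissipation Gramian as an observability Gramian. The coupling theorem is not among the results he announces.

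\paragraph{Dissipation and factorization.}
Our tools are classical. Linear flows driven by a time-varying positive semidefinite matrix have long been studied in adaptive identification \cite{And,MN}. Integrating a storage function around a cycle is standard in the theory of dissipative systems \cite{Wil}, and differentiating a pairing such as $\langle x,q\rangle$ is the device behind the virial identity of mechanics. Passing from an inclusion of null spaces to a factorization is the elementary matrix case of Douglas's lemma \cite{Dou}. What we add is a choice of multiplier that makes the coupling theorem a direct computation.

\section{Output Space Dynamics: Dissipation and Transfer}\label{sec:dynamics}

Let $U_S(w)$ and $U_Q(w)$ be the stacked outputs of a network on a finite training set $S$ and a finite test set $Q$. Assume they are $C^1$ in $w\in\mathbb R^d$, with Jacobians $J_S$ and $J_Q$. The loss is
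\begin{equation}\label{eq:loss}
\Phi_S(u)=\tfrac12(u-y)^\top B(u-y),\qquad B=B^\top .
\end{equation}
Fix a solution of the gradient flow $\dot w=-J_S^\top g$ on a finite window $[s,T]$, where $g\triangleq B(U_S-y)$. All quantities are evaluated along this solution and are continuous in $t$. Set $K_{SS}\triangleq J_SJ_S^\top$ and $K_{QS}\triangleq J_QJ_S^\top$, and let the propagator $P(t)$ solve
\begin{equation}\label{eq:prop}
\dot P=-BK_{SS}P,\qquad P(s)=I .
\end{equation}

\begin{definition}[Dissipation, transfer, predictor, and remainder \cite{LG}]\label{def:ops}
The dissipation Gramian and the training and test transfer operators are
\begin{equation}\label{eq:WDG}
W\triangleq\int_s^T P^\top K_{SS}P\,dt,\qquad
D\triangleq\int_s^T K_{SS}P\,dt,\qquad
G\triangleq\int_s^T K_{QS}P\,dt .
\end{equation}
With $C_S\triangleq DW^{\dagger/2}$ and $C_Q\triangleq GW^{\dagger/2}$, the predictor and the remainder are
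\[
A_\circ\triangleq C_QC_S^\dagger,\qquad
R_\perp\triangleq C_Q(I-C_S^\dagger C_S)=C_Q-A_\circ C_S .
\]
\end{definition}

Here $X^\dagger$ is the Moore--Penrose inverse. Thus $XX^\dagger$ and $X^\dagger X$ are the orthogonal projectors onto $\range X$ and $(\ker X)^\perp$, and $X^\dagger XX^\dagger=X^\dagger$. The matrix $W^{\dagger/2}$ is the positive semidefinite square root of $W^\dagger$, and its range is $(\ker W)^\perp$.

By the chain rule, $\dot U_S=-K_{SS}g$, $\dot U_Q=-K_{QS}g$ and $\dot g=-BK_{SS}g$. Uniqueness for linear ODEs gives $g(t)=P(t)g(s)$, so
\begin{equation}\label{eq:disp}
U_S(T)-U_S(s)=-Dg(s),\qquad U_Q(T)-U_Q(s)=-Gg(s).
\end{equation}

\section{Train-Test Coupling under a Quadratic Loss}\label{sec:coupling}

Theorem~5.1 of \cite{LG} is the following statement for $B\succ0$ and a $C^2$ network.

\begin{theorem}[Train-test coupling]\label{thm:main}
For the loss \eqref{eq:loss} and any finite window of a gradient flow, $\ker D=\ker W$, $R_\perp=0$, and
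\[
U_Q(T)-U_Q(s)=A_\circ\bigl(U_S(T)-U_S(s)\bigr),\qquad A_\circ=GD^\dagger .
\]
\end{theorem}

\begin{proof}
\emph{Null spaces.} Fix a vector $h$ and put
\[
q\triangleq Ph,\qquad v\triangleq J_S^\top q,\qquad x(t)\triangleq\int_s^tJ_Sv\,d\tau .
\]
Then $x(s)=0$ and $x(T)=Dh$, and \eqref{eq:prop} gives $\dot q+B\dot x=0$. Since $B$ is constant and symmetric, the product rule yields
\begin{equation}\label{eq:key}
\frac{d}{dt}\bigl\langle x,\;q+\tfrac12Bx\bigr\rangle
=\langle\dot x,q\rangle+\langle x,\;\dot q+B\dot x\rangle
=\|v\|^2 .
\end{equation}
If $Dh=0$, then $x$ vanishes at both ends of the window, so $\int_s^T\|v\|^2dt=0$ and $v\equiv0$. If $Wh=0$, then again $v\equiv0$, because that integral is $h^\top Wh$. Conversely, $v\equiv0$ makes all of
\[
Dh=\int_s^T J_Sv\,dt,\qquad Wh=\int_s^T P^\top J_Sv\,dt,\qquad Gh=\int_s^T J_Qv\,dt
\]
vanish. Hence $\ker D=\ker W\subseteq\ker G$.

\emph{Predictor.} Let $A\triangleq GD^\dagger$. Since $I-D^\dagger D$ maps into $\ker D\subseteq\ker G$, we have $G=AD$, and so $C_Q=AC_S$. Since $W^{\dagger/2}$ has range $(\ker D)^\perp$, the matrices $C_S$ and $D$ have the same range, and so $C_SC_S^\dagger=DD^\dagger$. Therefore
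\[
A_\circ=AC_SC_S^\dagger=GD^\dagger DD^\dagger=A,\qquad R_\perp=C_Q-AC_S=0 .
\]
Substituting $G=A_\circ D$ into \eqref{eq:disp} gives the displacement identity.
\end{proof}

\paragraph{One derivative replaces two closed forms.}
The analytic step of \cite{LG} is already short. It solves for $D=B^{-1}(I-P(T))$, separately evaluates $h^\top Wh$ as the drop in $\tfrac12q^\top B^{-1}q$, and joins the two formulas through
\[
Dh=0\ \Longrightarrow\ P(T)h=h\ \Longrightarrow\ h^\top Wh=0 .
\]
Identity \eqref{eq:key} goes from the first statement to the last directly, without the inverse, the weighted norm, or the terminal propagator. When $B$ is invertible, the function differentiated in \eqref{eq:key} equals the energy drop of \cite{LG}, so the two proofs rest on the same balance of energy. The detour through $P(T)$ is what requires a hypothesis on $B$. For $B=\operatorname{diag}(1,0)$, $K_{SS}=I$ and $h=(0,1)^\top$, one has $P(T)h=h$ but $h^\top Wh=T-s$. The second implication then fails, while Theorem~\ref{thm:main} still holds.

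\paragraph{Factoring first removes the regression step.}
To reach $R_\perp=0$, the proof in \cite{LG} factors $D$ and $G$ through $W^{1/2}$, splits $C_Q$ orthogonally against $C_S$, and transports a null-space inclusion between the normalized and original operators \cite[Appendix~E.2]{LG}. That apparatus also serves their error bounds for general losses, but the coupling theorem does not need it. Once $G=AD$ is known, the normalization is a multiplication on the right.

\section{Conclusion}

Train-test coupling follows from the product rule, the vanishing of a continuous nonnegative function with zero integral, and the defining properties of the pseudoinverse. Neither positivity nor invertibility of the Hessian enters. Appendix~\ref{app:assumptions} lists the hypotheses that remain, and Appendix~\ref{app:needed} shows that the two properties of $B$ used in \eqref{eq:key} cannot be dropped from the argument. The proof of Theorem~\ref{thm:main} depends on neither appendix.

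\appendix

\section{Summary of Assumptions}\label{app:assumptions}

\begin{center}
\begin{tabular}{@{}lll@{}}
\toprule
Assumed here & Assumed in \cite{LG} & Role \\
\midrule
Outputs $C^1$ in $w$ & Outputs $C^2$ in $w$ & Chain rule; continuous coefficients in \eqref{eq:prop} \\
$B$ constant & $B$ constant & No $\dot B$ term in \eqref{eq:key} \\
$B$ symmetric & $B\succ0$ & $\tfrac{d}{dt}\tfrac12\langle x,Bx\rangle=\langle x,B\dot x\rangle$ \\
\bottomrule
\end{tabular}
\end{center}

\section{Symmetry and Constancy Are Required}\label{app:needed}

\paragraph{Intuition.}
The null-space step treats $J_S(t)$ and $J_Q(t)$ as arbitrary continuous matrix paths. In that generality, a nonsymmetric or time-dependent $B$ can carry $x$ around a circle at constant speed. The examples below concern the linear system \eqref{eq:prop}--\eqref{eq:WDG}; we do not claim that they arise from a particular training run.

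\begin{proposition}[Closed loops]
On the window $[0,2\pi]$ there are smooth coefficients $J_S,J_Q,B$ and a vector $h$ with $Dh=0$ and $h^\top Wh=Gh=2\pi$, in each of the following cases:
\textup{(a)} $B$ is constant but not symmetric;
\textup{(b)} $B(t)$ is symmetric positive definite but not constant.
\end{proposition}

\begin{proof}
Let $e=(\cos t,\sin t)^\top$ and $f=(-\sin t,\cos t)^\top$. These vectors are orthonormal, with $\dot e=f$, $\dot f=-e$ and $\int_0^{2\pi}e\,dt=0$.

For (a), take $B=\bigl(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\bigr)$, $J_S=I$, $J_Q=e^\top$ and $q=e$. Then $v=J_S^\top q=e$ and $-BJ_Sv=f=\dot q$.

For (b), take $B=(e-f)(e-f)^\top+ff^\top\succ0$, $J_S=e$, $J_Q=1$ and $q=e+f$. Then $v=J_S^\top q=1$ and $-BJ_Sv=f-e=\dot q$.

In both cases $q=Ph$ for $h=q(0)$, and $J_Sv=e$ and $\|v\|^2=J_Qv=1$. Integrating over $[0,2\pi]$ gives the claim.
\end{proof}

\end{document}
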